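# Multiverse Networks as Rescaled Networks, and the Limits of their Multilayer Generalization

Claude

*Autonomous unpublished manuscript*

***Abstract*—Littwin and Wolf showed that using $k$ orthogonal classifiers lowers a Rademacher complexity bound for neural networks by a factor of $\sqrt{k}$. We prove this theorem, with the same constant, from Pythagoras' theorem and one use of the Cauchy–Schwarz inequality. We also show that it is exact: when $k$ does not exceed the width of the representation, the multiverse class is the conventional class divided by $\sqrt{k}$. The same authors state a gain of $k^{p/2}$ for $p$ multiverse layers. This extension has no proof, simpler or otherwise, since it is false as stated for every $p\ge 2$. We give a counterexample, and show that the stated bound does hold if one averages the weights of the copies instead of their outputs.**

## I. Introduction

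A multiverse network [5] places $k$ mutually orthogonal classifiers on top of a shared representation. The central result of [4], its Theorem 1, bounds the Rademacher complexity of such a network by $1/\sqrt{k}$ times the usual bound. Theorems 2 and 3 there extend the claim to one hidden layer and to the top $p$ layers. We know of no later proof or correction of these statements.

In this work, we first simplify the proof of the central result. The original argument uses $\ell_1$–$\ell_\infty$ duality, then a comparison of the $\ell_1$ and $\ell_2$ norms, and then orthogonality. We keep the orthogonality step, which is due to [4], and remove the detour through $\ell_1$. The original is already short, so the saving is modest. However, the Euclidean view also identifies the multiverse class exactly. It therefore compares the true complexities of multiverse and conventional networks, where [4] compares two upper bounds.

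Second, we show that Theorems 2 and 3 of [4] fail once a hidden layer is replicated. We recover their formulas for weight-averaged networks. For the networks as originally defined we prove a weaker bound, which is optimal up to logarithmic factors when $p=2$.

Several ingredients are borrowed. Removing layers one at a time is standard [1], [7]. Rescaling relu layers, and duplicating a neuron to show tightness, both appear in [7]. Our counterexample is closest to the shattering constructions of Daniely and Granot [2] and of Vardi, Shamir and Srebro [8]. As in [8], it exploits the fact that the relu destroys the cancellations in a sign matrix. Obtaining orthogonality from directions on which the representation vanishes is an idea of [4], [5].

## II. Recalling multiverse networks

Let $\sigma$ be the relu function and $\|\cdot\|$ the Euclidean norm. Layer $l$ has a weight matrix $W_l\in\mathbb{R}^{d_{l-1}\times d_l}$ whose columns have norm at most $c_l$. (Strict inequalities, as in [4], give the same suprema.) The activations are

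$$\mathcal N_0(x)=x,\qquad \mathcal N_l(x)=\sigma(W_l^\top \mathcal N_{l-1}(x)). \tag{1}$$

We denote by $F_l$ the class of conventional $l$-layer networks $w^\top\mathcal N_{l-1}$, where $\|w\|\le c_l$ and the lower weights also vary. The neurons of layer $l$ range over $H_l=\{\sigma\circ f: f\in F_l\}$, and $H_0$ consists of the input coordinates.

A $k$-multiverse network has pairwise orthogonal classifiers $w^1,\dots,w^k$, each of norm at most $c_L$. The class $M$ measured in [4, Eq. 9] consists of their mean outputs:

$$f(x)=\bar w^\top\mathcal N_{L-1}(x),\qquad \bar w=\frac1k\sum_{t=1}^k w^t. \tag{2}$$

## III. Two kinds of multilayer multiverse networks

Let $J$ be a set of $p$ layers. Each layer $l\in J$ now has $k$ weight matrices $W_l^1,\dots,W_l^k$. The $k$ copies of any one column are pairwise orthogonal and have norm at most $c_l$. No condition relates different columns. A *path* selects one matrix in each layer of $J$, and so defines a network in $F_L$.

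There are two ways to combine the copies:

- The *path-averaged* class $M_J$ averages the outputs of all $k^p$ paths. This is the definition in [4, Eq. 18].
- The *weight-averaged* class $\bar M_J$ uses the single matrix $\frac1k\sum_t W_l^t$ in each layer $l\in J$. This is the test-time rule in the CIFAR-100 experiments of [4].

For $J=\{L\}$, both classes equal $M$.

## IV. Rademacher complexity of multiverse networks

For i.i.d. inputs $x_1,\dots,x_m$ and independent uniform signs $\rho_1,\dots,\rho_m$, let

$$\langle\rho,f\rangle=\frac1m\sum_{i=1}^m\rho_if(x_i),\qquad \mathcal R(F)=E\sup_{f\in F}|\langle\rho,f\rangle|. \tag{3}$$

We write $\mathcal R^+$ for the version without the absolute value. The two agree on $F_l$, $M$, $M_J$ and $\bar M_J$, which are closed under negation. The term written $\mathcal R(\mathcal N^1_{L-1})$ in [4] is, by the last equality of Eq. 13 there, our $\mathcal R(H_{L-1})$. The following is thus Theorem 1 of [4].

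**Theorem 1:** For every $k$, every sample size and every input distribution,

$$\mathcal R(M)\le\frac{\sqrt{d_{L-1}}\,c_L}{\sqrt k}\,\mathcal R(H_{L-1}). \tag{4}$$

*Proof:* By Pythagoras' theorem,

$$\|\bar w\|^2=\frac1{k^2}\sum_{t=1}^k\|w^t\|^2\le \frac{c_L^2}{k}. \tag{5}$$

Fix the inputs and the signs, and let $s=\sup_{h\in H_{L-1}}|\langle\rho,h\rangle|$. Every coordinate of $v=\frac1m\sum_i\rho_i\mathcal N_{L-1}(x_i)$ lies in $[-s,s]$. Hence

$$|\langle\rho,f\rangle|=|\bar w^\top v|\le\|\bar w\|\,\|v\|\le\frac{c_L}{\sqrt k}\sqrt{d_{L-1}}\;s. \tag{6}$$

Take the supremum over $f\in M$ and then the expectation. ∎

The proof uses no property of the neurons, so it applies to any activation function. The rest of the paper concerns exactness and hidden layers.

**Theorem 2:** If $L\ge2$ and $k\le d_{L-1}$, then $M=k^{-1/2}F_L$, and Eq. 4 is an equality.

*Proof:* By Eq. 5, the possible means $\bar w$ lie in the ball of radius $c_L/\sqrt k$. The choice $w^t=c_Le_t$, with $e_t$ the standard basis, gives a point on its boundary. Applying a common orthogonal map and a common factor in $[0,1]$ to the $w^t$ gives every other point. Hence $M=k^{-1/2}F_L$.

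Now let every neuron of layer $L-1$ compute the same $h\in H_{L-1}$, and let every entry of $\bar w$ be $c_L/\sqrt{kd_{L-1}}$. The output is $c_L\sqrt{d_{L-1}/k}\;h$, which gives the reverse of Eq. 4. ∎

To pass through hidden layers we need the contraction inequality of Ledoux and Talagrand [3]. We include its standard proof (see [6]).

**Lemma 1:** For $l\ge1$, $\ \mathcal R(H_l)\le2\mathcal R^+(H_l)\le 2\mathcal R(F_l)$.

*Proof:* Since $0\in H_l$, we have $\sup_h|\langle\rho,h\rangle|\le\sup_h\langle\rho,h\rangle+\sup_h\langle-\rho,h\rangle$. This gives the first inequality. For any bounded $A:F_l\to\mathbb R$ and any $x$,

$$\sup_{f,g\in F_l}\big[A(f)+A(g)+\sigma(f(x))-\sigma(g(x))\big]\le\sup_{f,g\in F_l}\big[A(f)+A(g)+f(x)-g(x)\big],$$

because $\sigma$ is 1-Lipschitz and $f,g$ may be exchanged. Dividing by 2, this says that $E_{\rho_i}\sup_f[A(f)+\rho_i\sigma(f(x))]$ does not decrease when $\sigma$ is deleted. Delete it at $x_1,\dots,x_m$ in turn, each time taking $A$ to be the sum of the other terms. ∎

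*Remark:* One might instead read the last factor of Eq. 4 as $\mathcal R^+(H_{L-1})$ or as $\mathcal R(F_{L-1})$. By Lemma 1, the bound then holds with an extra factor of 2. It cannot hold with the original constant, since Eq. 4 is attained and both quantities can be smaller than $\mathcal R(H_{L-1})$:

- For $m=1$, we have $\mathcal R^+(H_l)=\mathcal R(H_l)/2$ for all $l\ge1$.
- Let $d_0=d_1=2$, $c_1=1$, $c_2=1/\sqrt2$ and $m=6$, with inputs uniform on $\pm(1,0),\pm(0,1),\pm(-1,-1)$. Theorem 2 and its proof, with $k=1$, give $\mathcal R(F_2)=\mathcal R(H_1)$ and $H_1\subseteq H_2$. With positive probability all six points are drawn, each with $\rho_i$ equal to its displayed sign. Then $\langle\rho,h\rangle=0$ on $H_1$, since $\sigma(y)-\sigma(-y)=y$. But $\langle\rho,h\rangle=1/12$ for $h(a,b)=\frac12\sigma(\sigma(a)-\sigma(b))\in H_2$. Hence $\mathcal R(H_2)>\mathcal R(F_2)$.

We now turn to several layers. Let

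$$B_l=2^{L-l}\Big(\prod_{j=l}^L\sqrt{d_{j-1}}\,c_j\Big)\mathcal R(H_{l-1}). \tag{7}$$

In this notation, Theorems 2 and 3 of [4] assert, respectively, that

$$\mathcal R(M_{\{l\}})\le 2k^{-1/2}B_l, \tag{8}$$

$$\mathcal R(M_{\{l,\dots,L\}})\le k^{-p/2}B_l,\qquad p=L-l+1. \tag{9}$$

The next theorem gives both formulas with $\bar M$ in place of $M$.

**Theorem 3:** Let $J\subseteq\{l,\dots,L\}$ have $p$ elements. Then $\mathcal R(\bar M_J)\le k^{-p/2}B_l$. If $L\in J$, then also $\mathcal R(M_J)\le k^{-1/2}B_l$.

*Proof:* Alternating Theorem 1 (with $k=1$) and Lemma 1 gives $\mathcal R(F_L)\le B_l$. As in Eq. 5, an averaged column in layer $j\in J$ has norm at most $c_j/\sqrt k$. Positive scalars commute with $\sigma$, so $\bar M_J\subseteq k^{-p/2}F_L$. This proves the first claim.

For the second, average over the copies of layer $L$ first. This writes each member of $M_J$ as an average of members of $k^{-1/2}F_L$. Averaging does not increase the supremum in Eq. 3. ∎

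## V. The effect of the relu on path averaging

The derivation of Eq. 9 in [4], between Eqs. 20 and 21 there, applies the contraction inequality inside a sum over copies. The inequality controls the relu of an average, but the network computes an average of relus. We show that this gap cannot be closed.

**Theorem 4:** Let $p\ge2$, $r\ge1$, $k=m=2^r$ and $q=r+2$. There are an input distribution, widths and norm bounds, with $L=p+1$ and $J=\{2,\dots,L\}$, for which

$$\mathcal R(M_J)\ge\frac1{4e}\qquad\text{and}\qquad k^{-p/2}B_2\le\frac{2^{p+2}q^{5/2}}{\sqrt k}. \tag{10}$$

In particular, Eq. 9 fails for all sufficiently large $r$.

*Proof:* Let $x=(z,1)$, with $z$ uniform on $Z=\{0,1\}^r$. Set

$$d_1=kq,\quad c_1=q,\quad c_2=4\sqrt q,\quad d_2=\dots=d_{L-1}=k,\quad c_3=\dots=c_L=1.$$

Since $\|x\|^2\le q$, Lemma 1 and Jensen's inequality give

$$\mathcal R(H_1)\le2\mathcal R(F_1)=\frac{2q}{m}E\Big\|\sum_i\rho_ix_i\Big\|\le\frac{2q^{3/2}}{\sqrt k}. \tag{11}$$

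As $k^{-p/2}B_2=2^{p+1}q\,\mathcal R(H_1)$, the second inequality of Eq. 10 follows.

For the first, we construct for each $S\subseteq Z$ a function $f_S\in M_J$ that is at least $1/2$ when $z\in S$ and is zero otherwise.

*Layer 1.* We use the familiar sawtooth formula for parity. For integers $0\le n\le r$,

$$(-1)^n=\sum_{j=-1}^{r-1}\alpha_j\,\sigma(n-j),\qquad (\alpha_{-1},\alpha_0,\alpha_1,\dots)=(1,-3,4,-4,4,\dots). \tag{12}$$

Indeed, the right side is 1 at $n=0$ and has successive slopes $-2,2,-2,\dots$. Note that $\|\alpha\|\le c_2$.

For each $a\in Z$ and $-1\le j\le r-1$, let neuron $(a,j)$ compute $\sigma(a^\top z-j)$. Its weight vector has norm at most $\sqrt{r+r^2}\le c_1$. The remaining $k$ neurons, indexed by $a\in Z$, have zero weights, and we call them idle.

*Layer 2.* The vectors $\chi(z)=((-1)^{a^\top z})_{a\in Z}$ are the columns of a Walsh–Hadamard matrix, so they are pairwise orthogonal. Let $P$ be the orthogonal projection onto the span of $\{\chi(z):z\in S\}$. Then $P\chi(z)=1_S(z)\chi(z)$.

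Index the copies by $t\in Z$. Let $w^t$ put weight $P_{ta}\alpha_j$ on neuron $(a,j)$, and weight $\|\alpha\|(I-P)_{ta}$ on idle neuron $a$. The Gram matrix of the $w^t$ is

$$\|\alpha\|^2\big(P^2+(I-P)^2\big)=\|\alpha\|^2I,$$

so they are orthogonal and have norm at most $c_2$. By Eq. 12,

$$w^{t\top}\mathcal N_1(x)=(P\chi(z))_t=1_S(z)(-1)^{t^\top z}. \tag{13}$$

Let every column of $W_2^t$ equal $w^t$.

*Higher layers.* Let the $k$ copies of every column be the standard basis vectors of $\mathbb R^k$. On any path, all neurons of layer 2 share one nonnegative value, and these layers pass it to the output unchanged. The path average is therefore

$$f_S(x)=1_S(z)\cdot\frac1k\sum_{t\in Z}\sigma\big((-1)^{t^\top z}\big). \tag{14}$$

For each $z$, the number $t^\top z$ is even for at least half of all $t$. Thus $f_S$ is as required.

Finally, given the sample and the signs, let $S$ be the set of points that are drawn exactly once and receive the sign $+1$. Then $\langle\rho,f_S\rangle\ge|S|/(2m)$. Since $|Z|=m$,

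$$E|S|=\frac m2\Big(1-\frac1m\Big)^{m-1}\ge\frac m{2e},$$

and so $\mathcal R(M_J)\ge1/(4e)$. ∎

The same construction refutes Eq. 8. Take $L=3$, $J=\{2\}$, $d_2=c_3=1$ and output weight 1. The functions $f_S$ are unchanged, while $2k^{-1/2}B_2\le32q^{5/2}/\sqrt k\to0$. Both refutations also hold under the other readings in the Remark, since Lemma 1 and Eq. 11 bound $\mathcal R^+(H_1)$ and $\mathcal R(F_1)$ as well.

It is reported in [4] that all paths of a trained network give the same prediction. Assuming this does not rescue Eq. 9. For $p=2$, widen layer 2 to $2k$ neurons. Let $k$ of them be idle, and give neuron $n\in Z$ the weights $w^{t\oplus n}$ in copy $t$, where $\oplus$ is addition modulo 2. With $\mathbf 1\in\mathbb R^k$ the all-ones vector, the $k$ classifiers $(\mathbf 1/k,\ e_t-\mathbf 1/k)$ are orthonormal. Let their second block act on the idle neurons. Every path then outputs exactly $f_S$, while $B_2$ grows only by a factor of $\sqrt2$.

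## VI. Discussion and future work

Orthogonality shortens the mean of $k$ weight vectors by a factor of $\sqrt k$. This accounts fully for the gain at the output layer, and it gives the same gain at every layer whose weights are averaged. When a relu acts before the average is taken, the cancellation can be lost.

For $p=2$, Eq. 10 shows that the bound $k^{-1/2}B_l$ of Theorem 3 is attained up to a factor of $O(\log^{5/2}k)$. In the worst case, the second multiverse layer therefore contributes no further power of $k$. For $p\ge3$, our results place the best exponent $\beta$ in a bound $\mathcal R(M_{\{l,\dots,L\}})\le C_p\,k^{-\beta}B_l$ between $1/2$ and $(p-1)/2$. We have not determined it.

We did not optimize the constants in Theorem 4. For $p=2$, Eq. 10 contradicts Eq. 9 at $r=44$, far beyond the multiplicities used in practice. The counterexample concerns the general bound and has no bearing on the experimental findings of [4].

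## References

[1] P. L. Bartlett and S. Mendelson. Rademacher and Gaussian complexities: Risk bounds and structural results. *Journal of Machine Learning Research*, 3:463–482, 2002.

[2] A. Daniely and E. Granot. Generalization bounds for neural networks via approximate description length. In *NeurIPS*, 2019. arXiv:1910.05697.

[3] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[4] E. Littwin and L. Wolf. Complexity of multiverse networks and their multilayer generalization. In *ICPR*, 2016.

[5] E. Littwin and L. Wolf. The multiverse loss for robust transfer learning. In *CVPR*, 2016. arXiv:1511.09033.

[6] R. Meir and T. Zhang. Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860, 2003.

[7] B. Neyshabur, R. Tomioka, and N. Srebro. Norm-based capacity control in neural networks. In *COLT*, 2015. arXiv:1503.00036.

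[8] G. Vardi, O. Shamir, and N. Srebro. The sample complexity of one-hidden-layer neural networks. In *NeurIPS*, 2022. arXiv:2202.06233.
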